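# Differential Privacy and a Phase Transition Between Input and State Estimation in Multi-agent Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the profiles of the agents in a linear multi-agent system are $\varepsilon$-differentially private in the $\ell_1$ metric, independent Laplace noise is optimal for estimating the average profile. If the environmental state integrates the inputs, however, this noise accumulates. We ask how much of the accumulated error can be removed while the profile estimate stays nearly optimal. Consider a scalar integrator with a profile of length $n$, in units where Laplace noise gives total variance $2n$ for the profile and variance $2n$ for the final state. We show that bringing the worst-case mean squared error of the final state down to $vn$ requires an extra total error on the profile that tends to $(2-v)^2/(v-1)$ for $1<v\le2$, is of order $(n/\ln n)^{1/4}$ for $v=1$, and is of order $\sqrt n$ for $0<v<1$. The lower bounds hold for all private mechanisms, and the upper bounds are achieved by unbiased additive noise. Laplace matrix mechanisms pay at least order $\sqrt n$ for every fixed $v<2$. For systems with orthogonal dynamics, we also find the optimal value of a weighted cost on the whole trajectory, up to a vanishing term.

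*Keywords:* $\varepsilon$-differential privacy, unbiased estimation, multi-agent control systems, correlated noise, phase transition

## 1. INTRODUCTION

Agents that act on a common environment, such as generators on a grid or vehicles on a road, have two reasons to want information about each other. The average input tells them what the group is doing now, and the environmental state tells them the accumulated effect of what it has done. Both depend on the agents' initial states and inputs, called their profiles, which the agents may wish to keep private. Differential privacy (Dwork et al., 2006), in its metric form (Chatzikokolakis et al., 2013), limits how accurately either quantity can be shared.

Wang et al. (2017) studied the first quantity. They showed that the least worst-case variance of each component of an unbiased estimate of the average profile is attained by passing independent Laplace noise through the system dynamics. This variance is twice the Cramér–Rao bound, and it does not grow with the horizon. The second quantity fares worse. When the state integrates the inputs, its error under that mechanism is a random walk. It is therefore natural to ask: *how much of this drift can be removed without giving up the optimal accuracy of the profile?*

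We show that the answer is one half. Any fixed fraction below one half of the variance of the final state can be removed at a total cost that stays bounded as the horizon $n$ grows, and we compute the limiting cost. Removing exactly one half costs order $(n/\ln n)^{1/4}$. Removing a fixed fraction above one half costs order $\sqrt n$.

The threshold has a simple origin. A unit Laplace variable has variance $2$. One unit comes from its sign, which is the score up to a factor $-1$ and accounts for the Cramér–Rao bound. The other unit comes from the fluctuation of its magnitude. Privacy allows the signs to be correlated cheaply, but it forces the magnitudes to stay close to independent exponential variables.

The closest optimality result besides Wang et al. (2017) is that of Koufogiannis et al. (2015), who prove that Laplace noise minimizes the unweighted mean squared error among additive mechanisms. The usual way to favour aggregates is to add Laplace noise to a linear transformation of the data and then reconstruct linearly (Hay et al., 2010; Li et al., 2010; see Le Ny and Pappas, 2014, for filters). We prove that, at bounded cost, such matrix mechanisms remove only a vanishing fraction of the drift. Our mechanisms therefore improve on all of them in this regime. For Gaussian noise, which does not give pure privacy, the benefit of correlation is well understood (Li and Miklau, 2013; Lebeda, 2024).

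Two other lines of work are related. Abowd et al. (2021) establish an order-of-magnitude trade-off between counts and their total that is caused by requiring nonnegative outputs. Work on continual counting (Arkhipov and Kalinin, 2026; Bairaktari et al., 2026; Harrison and Leeman, 2026) bounds the error of the running sums alone, without requiring the increments to be estimated with the optimal constant. To our knowledge, the threshold found here has not appeared before.

Section 2 fixes notation. Section 3 states the trade-off for parametric probabilistic models, and Section 4 applies it to multi-agent systems. Section 5 concludes. The longer proofs are in the appendices.

## 2. PRELIMINARIES

For a vector $x$, we write $\|x\|$, $|x|$ and $\|x\|_\infty$ for its $\ell_1$, Euclidean and maximum norms. For a matrix, $\|B\|$ is the $\ell_1$ induced norm. We put $x_+=\max(x,0)$, and $\phi_L(x)$ denotes the real number $x$ clipped to $[-L,L]$. The notation $x_n\asymp y_n$ means that $x_n/y_n$ lies between two positive constants for all large $n$. The law $\mathrm{Lap}(\lambda,n)$ has density $(2\lambda)^{-n}e^{-\|x\|/\lambda}$ on $\mathbb R^n$.

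A *private noise* is a random vector $Z\in\mathbb R^n$ with finite second moment and a positive density $f$ such that
$$|\ln f(z)-\ln f(z')|\le\|z-z'\|\qquad\text{for all } z,z'. \tag{1}$$
Equivalently, $\ln f$ is Lipschitz and $|\partial_i\ln f|\le1$ almost everywhere, for each $i$. Multiplying $Z$ by an independent fair sign preserves (1) and all second moments, and makes the mean zero.

## 3. THE TRADE-OFF IN PARAMETRIC PROBABILISTIC MODELS

A model $\mathcal M$ assigns to each $\theta\in\mathbb R^n$ the law of an estimate $X\in\mathbb R^n$ of $\theta$.

**Definition 1.** The model $\mathcal M$ is $\varepsilon$-differentially private if, for all $\theta,\theta'$ and all Borel sets $O$,
$$\mathbb P_\theta[X\in O]\le e^{\varepsilon\|\theta-\theta'\|}\,\mathbb P_{\theta'}[X\in O].$$

We assume neither unbiasedness nor a density. Since post-processing preserves privacy, our lower bounds cover every estimator computed from a private observation. In particular, they cover the minimum-variance unbiased estimator whenever it exists.

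**Definition 2.** The *excess* of $\mathcal M$ is
$$\Delta=\varepsilon^2\sup_\theta\mathbb E_\theta|X-\theta|^2-2n .$$
For orthonormal $u_1,\dots,u_k\in\mathbb R^n$ and $v_1,\dots,v_k>0$, let $\Delta^*_n(u_1,\dots,u_k;v_1,\dots,v_k)$ be the infimum of the excess over $\varepsilon$-differentially private models with
$$\varepsilon^2\sup_\theta\mathbb E_\theta\langle u_j,X-\theta\rangle^2\le v_j,\qquad j=1,\dots,k. \tag{2}$$

The Laplace model has $\Delta=0$ and meets (2) with $v_j=2$. Note that the excess is summed over all $n$ components. By scaling, $\Delta_n^*$ does not depend on $\varepsilon$, and we take $\varepsilon=1$ in the proofs.

### 3.1 Structure of Private Noise

If $Z$ is a private noise, then $X=\theta+Z/\varepsilon$ is $\varepsilon$-differentially private. A standard averaging argument of Hunt–Stein type (compare Geng and Viswanath, 2016) shows that such models suffice.

**Lemma 1.** For every $\varepsilon$-differentially private model with finite excess, there is a mean-zero private noise $Z$ such that, for every positive semidefinite $W$,
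$$\mathbb E[Z^\top WZ]\le\varepsilon^2\sup_\theta\mathbb E_\theta[(X-\theta)^\top W(X-\theta)].$$

The next lemma separates the signs of the noise from its magnitudes.

**Lemma 2.** Let $Z$ be a private noise with density $f$, and let $\Delta=\mathbb E|Z|^2-2n$. Put $s_i=\operatorname{sign}Z_i$, $d_i=1+s_i\,\partial_i\ln f(Z)\in[0,2]$, and $w(z)=z^2+2|z|$.

(a) $\Delta=\sum_i\mathbb E[w(Z_i)d_i]$. In particular, $\Delta\ge0$.

(b) $Z_i=s_i(\xi_i+R_i)$, where the $\xi_i$ are independent standard exponential variables, independent of $s$, and where $R_i\ge0$ and $\sum_i\mathbb ER_i\le\Delta/2$.

(c) The conditional means $m_i=\mathbb E[s_i\mid (Z_l)_{l\ne i}]$ satisfy $\sum_i\mathbb E m_i^2\le\Delta$.

Part (a) uses the dual function found by Koufogiannis et al. (2015). By (b), disturbing the magnitudes costs excess at first order. Part (c) charges dependence among the signs only at second order, and the construction below shows that this charge is asymptotically exact.

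### 3.2 The Optimal Excess

We begin with directions that are spread over many components.

**Proposition 3.** Fix $k$ and $v_1,\dots,v_k\in(1,2]$. For each $n$, let $u_1,\dots,u_k\in\mathbb R^n$ be orthonormal, with $\max_j\|u_j\|_\infty\to0$ as $n\to\infty$. Then
$$\lim_{n\to\infty}\Delta_n^*(u_1,\dots,u_k;v_1,\dots,v_k)=\sum_{j=1}^k\frac{(2-v_j)^2}{v_j-1}.$$

The limit is approached by noise whose density is a minimum of shifted and reweighted Laplace densities:
$$f(z)\propto\exp\Big(-\max_{y\in\mathcal K}\Big[\big\|z+\textstyle\sum_j\beta_jy_ju_j\big\|-\tfrac12\sum_j\beta_j(1+\beta_j)y_j^2\Big]\Big). \tag{3}$$
Here $\mathcal K\subset\mathbb R^k$ is a finite symmetric grid containing $0$, and $\beta_j>0$ is slightly larger than $(2-v_j)/(v_j-1)$. Privacy is immediate, because a maximum of $1$-Lipschitz functions is $1$-Lipschitz. The noise can be drawn by rejection from $\mathrm{Lap}(1,n)$, with an acceptance probability bounded below as $n$ grows.

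The limit in Proposition 3 diverges as $v_j\downarrow1$. Our main result describes what happens at and beyond that point for the sum of the components.

**Theorem 4.** Let $u=(1,\dots,1)/\sqrt n$, and fix $v\in(0,2]$. As $n\to\infty$:

(i) if $1<v\le2$, then $\Delta_n^*(u;v)\to(2-v)^2/(v-1)$;

(ii) if $v=1$, then $\Delta_n^*(u;v)\asymp(n/\ln n)^{1/4}$;

(iii) if $0<v<1$, then $\Delta_n^*(u;v)\asymp\sqrt n$, with constants depending on $v$.

The upper bounds are achieved by adding mean-zero noise that is independent of $\theta$.

Proposition 3 has a counterpart for quadratic costs.

**Theorem 5.** Let $A_n$ be positive semidefinite $n\times n$ matrices with $\max_i(A_n)_{ii}\to0$. Suppose that their eigenvalues, listed in decreasing order and padded with zeros, converge in $\ell_1$ to $(\lambda_j)_{j\ge1}$. Then
$$\inf_{\mathcal M}\ \varepsilon^2\sup_\theta\mathbb E_\theta\big[(X-\theta)^\top(I+A_n)(X-\theta)\big]
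=2n+2\sum_j\lambda_j-\sum_j\big(\sqrt{1+\lambda_j}-1\big)^2+o(1), \tag{4}$$
where the infimum is over $\varepsilon$-differentially private models. The same value is reached with mean-zero additive noise.

Independent Laplace noise has cost $2n+2\sum_j\lambda_j+o(1)$, so the last sum in (4) is the largest possible gain over it.

### 3.3 Comparison with Matrix Mechanisms

A *Laplace matrix mechanism* has the form $X=H(B\theta+\zeta)$, where $B$ is a $q\times n$ matrix with $\|B\|\le1$, $HB=I$, and $\zeta\sim\mathrm{Lap}(1/\varepsilon,q)$. This class includes splitting the privacy budget between the components and their sum.

**Proposition 6.** For every Laplace matrix mechanism with excess $\Delta$ and every unit vector $u$,
$$\varepsilon^2\operatorname{Var}\langle u,X\rangle\ge\frac{2}{\big(1+\frac52\|u\|_\infty\Delta\big)^2}.$$
Consequently, such mechanisms need $\Delta\ge\frac25(\sqrt{2/v}-1)\sqrt n$ in Theorem 4. Their best value in Theorem 5 is $2n+2\sum_j\lambda_j+o(1)$.

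For example, at $v=5/4$ the optimal excess tends to $9/4$, whereas every Laplace matrix mechanism has excess above $0.1\sqrt n$.

## 4. THE TRADE-OFF IN MULTI-AGENT SYSTEMS

We use the system of Wang et al. (2017). There are $N$ agents, with states $y_i(t)\in\mathbb R^p$, inputs $\theta_i(t)\in\mathbb R^p$, and dynamics
$$y_i(t+1)=ay_i(t)+b\theta_i(t)+cx(t),\qquad x(t)=\frac1N\sum_{i=1}^Ny_i(t).$$
The profile of agent $i$ is $D_i=(y_i(0),\theta_i(0),\dots,\theta_i(T-1))$. The average profile $\bar D$ lies in $\mathbb R^n$, where $n=p(T+1)$. Averaging the dynamics gives
$$x(t+1)=(a+c)x(t)+b\bar\theta(t),$$
so the trajectory $x=(x(0),\dots,x(T))$ equals $G\bar D$ for a block lower triangular matrix $G$.

**Assumption 1.** The matrices $a+c$ and $b$ are orthogonal.

This covers integrators and undamped rotations, and it makes $G$ invertible.

### 4.1 Reduction to a Parametric Model

A mechanism shares a random trajectory $X=(X(0),\dots,X(T))$, from which the average profile is estimated by $\hat D=G^{-1}X$. It is $\varepsilon$-differentially private if the law of $X$ satisfies Definition 1 with parameter $D=(D_1,\dots,D_N)$. We allow it to depend on all of $D$, including future inputs.

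**Lemma 7.** If a mechanism is $\varepsilon$-differentially private, then its restriction to $D_1=\dots=D_N$ makes $\hat D$ an $N\varepsilon$-differentially private model for $\bar D$. Conversely, if $Z$ is a private noise, then $X=x+GZ/(N\varepsilon)$ is $\varepsilon$-differentially private.

*Proof.* We always have $N\|\bar D-\bar D'\|\le\|D-D'\|$. Equality holds when all agents share one profile in $D$ and one profile in $D'$. ∎

In the second statement, $Z$ can be drawn before the system starts, so $X(t)$ can be released at time $t$.

### 4.2 Performance Bounds for the Environmental State

**Theorem 8.** Under Assumption 1, the following hold as $T\to\infty$, with infima taken over $\varepsilon$-differentially private mechanisms.

(a) Let $p=1$ and $a+c=b=1$, so that $n=T+1$. Subject to $N^2\varepsilon^2\sup_D\mathbb E(X(T)-x(T))^2\le vn$, the infimum of
$$N^2\varepsilon^2\sup_D\mathbb E|\hat D-\bar D|^2-2n$$
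tends to $(2-v)^2/(v-1)$ if $1<v\le2$, is of order $(n/\ln n)^{1/4}$ if $v=1$, and is of order $\sqrt n$ if $0<v<1$.

(b) For fixed $p$ and $\gamma>0$, the infimum of
$$N^2\varepsilon^2\sup_D\mathbb E\Big[|\hat D-\bar D|^2+\frac{\gamma}{(T+1)^2}\sum_{t=0}^T|X(t)-x(t)|^2\Big]$$
equals
$$2p(T+1)+p\gamma-p\sum_{j\ge1}\bigg(\sqrt{1+\frac{4\gamma}{(2j-1)^2\pi^2}}-1\bigg)^2+o(1).$$

The upper bounds are achieved by unbiased mechanisms that run in real time.

*Proof.* In (a), $x(T)$ is the sum of the components of $\bar D$, so Lemma 7 and Theorem 4 apply.

For (b), let $G_0$ be the lower triangular matrix of ones of size $T+1$. Then
$$G=\operatorname{diag}\big((a+c)^t\big)_{t=0}^T\,(G_0\otimes I_p)\,\operatorname{diag}\big(I,(a+c)^{-1}b,\dots,(a+c)^{-T}b\big),$$
and the outer factors are orthogonal. The eigenvalues of $G_0^\top G_0$ are well known to be $\big(4\sin^2\frac{(2j-1)\pi}{4T+6}\big)^{-1}$ for $1\le j\le T+1$.

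Hence the eigenvalues of $A_n=\gamma G^\top G/(T+1)^2$ converge to $4\gamma/((2j-1)\pi)^2$, each with multiplicity $p$. They are bounded by a constant times $j^{-2}$, so the convergence holds in $\ell_1$, and the limits sum to $p\gamma/2$. The diagonal entries of $A_n$ are at most $\gamma/(T+1)$. Lemma 7 and Theorem 5 now apply. ∎

## 5. CONCLUSION

For an integrator whose inputs are private in the $\ell_1$ metric, the variance that Laplace noise accumulates in the final state has two equal parts. The part due to the signs can be made an arbitrarily small fraction of its size at bounded cost to the profile estimate. Removing any fixed fraction of the part due to the magnitudes costs order $\sqrt n$.

We have not determined the constants in Theorem 4(ii) and (iii). Our mechanisms also satisfy ordinary pure differential privacy for queries of unit $\ell_1$ sensitivity, but the lower bounds use the metric definition. Strictly stable systems over long horizons are not covered by Theorem 8.

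## Appendix A. PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Let $Q_r$ be the law of $X-\theta$ when $\theta$ is uniform on $[-r,r]^n$. These laws have bounded second moments, so a subsequence converges weakly to some $Q$ as $r\to\infty$.

For continuous $g:\mathbb R^n\to[0,1]$ and $h\in\mathbb R^n$, privacy gives
$$\mathbb E_\theta\, g(X-\theta-h)\le e^{\|h\|}\,\mathbb E_{\theta+h}\,g(X-\theta-h).$$
Average this over the cube, which differs from its translate by $h$ in a fraction $O(1/r)$ of its volume. In the limit,
$$\int g(z-h)\,dQ\le e^{\|h\|}\int g\,dQ.$$
Therefore every mollification of $Q$ has a positive density satisfying (1). By the Arzelà–Ascoli theorem, so does $Q$. The second-moment bounds pass to the limit by lower semicontinuity. Finally, multiply by a fair sign. ∎

**Proof of Lemma 2.** (a) Integration by parts gives $\mathbb E[g(Z_i)\,\partial_i\ln f]=-\mathbb Eg'(Z_i)$ for $g(z)=z$ and for $g(z)=z|z|+2z$. This is justified because $|\partial_if|\le f$ and the second moment is finite. Hence
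$$\mathbb E[|Z_i|d_i]=\mathbb E|Z_i|-1,\qquad \mathbb E[w(Z_i)d_i]=\mathbb EZ_i^2-2. \tag{A.1}$$
Summing the second identity proves (a).

(b) We use the transformation of Rosenblatt (1952). Let $q_i$ be the conditional density of $|Z_i|$ given $s,|Z_1|,\dots,|Z_{i-1}|$, and let $\bar F_i$ be its survival function. Integrating (1) over the later coordinates gives $q_i(y+t)\ge e^{-t}q_i(y)$ for $y,t>0$. Thus $\bar F_i\ge q_i$, and
$$\xi_i:=-\ln\bar F_i(|Z_i|)=\int_0^{|Z_i|}\frac{q_i}{\bar F_i}\le|Z_i|.$$
Given the conditioning variables, $\xi_i$ is standard exponential. So the $\xi_i$ are independent of each other and of $s$. With $R_i=|Z_i|-\xi_i$, (A.1) gives
$$\mathbb ER_i=\mathbb E[|Z_i|d_i]\le\tfrac12\mathbb E[w(Z_i)d_i].$$

(c) Condition on $(Z_l)_{l\ne i}$, and let $q$ be the conditional density of $Z_i$. By (1), $1\ge q(z)\int e^{-|t|}dt=2q(z)$. Hence $0\le qd_i\le1$. Since $\int q'=0$, we have $\int\operatorname{sign}(z)\,qd_i\,dz=m_i$. So $qd_i$ has mass at least $|m_i|$ on one of the half-lines. It follows that
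$$\int w\,qd_i\,dz\ge\int_0^{|m_i|}2z\,dz=m_i^2.$$
Take expectations and apply (a). ∎

## Appendix B. LOWER BOUNDS

In this appendix $Z$ is a private noise with excess $\Delta$, and $u_1,\dots,u_k$ are orthonormal with $\|u_j\|_\infty\le\kappa$. Fix $2\le L\le1/\kappa$, and put
$$\phi=\phi_L,\qquad \omega=\sqrt2\,e^{-L^2/8}<1,\qquad V_j=\langle u_j,s\rangle,\qquad \tau_j=\mathbb E[V_j\phi(V_j)].$$
The number $\tau_j$ is a truncated second moment of the part of $\langle u_j,Z\rangle$ that comes from the signs.

**Lemma B.1.** For each $j$,
$$\mathbb E\langle u_j,Z\rangle^2\ge1-\omega^2+(1-\omega)\tau_j-2L\kappa\Delta .$$

*Proof.* Drop the index $j$. By Lemma 2(b), $S:=\langle u,Z\rangle=V+Y+R$, where
$$Y=\sum_iu_is_i(\xi_i-1),\qquad R=\sum_iu_is_iR_i,\qquad \mathbb E|R|\le\kappa\Delta/2.$$
Given $s$, the variable $Y$ has mean $0$ and variance $1$.

Since $-x-\ln(1-x)\le x^2$ for $|x|\le1/2$, we have $\mathbb E[e^{\pm LY/2}\mid s]\le e^{L^2/4}$. Let $\rho=Y-\phi(Y)$. Because $x^2\le e^{Lx/2}$ for $x\ge0$, we have $\rho^2\le e^{L(|Y|-L)/2}$. Therefore $\mathbb E[\rho^2\mid s]\le\omega^2$.

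Let $K=\phi(V)+\phi(Y)$, so that $|K|\le2L$. Then
$$S^2\ge2SK-K^2\ge(V+Y)^2-(V-\phi(V)+\rho)^2-4L|R|.$$
Taking expectations, first given $s$, yields
$$\mathbb ES^2\ge1+\mathbb E\big[V^2-(V-\phi(V))^2\big]-2\omega\,\mathbb E|V-\phi(V)|-\omega^2-2L\kappa\Delta .$$
To finish, use $V^2-(V-\phi(V))^2\ge V\phi(V)$ and $|V-\phi(V)|\le V\phi(V)/L\le V\phi(V)/2$. ∎

**Lemma B.2.** For all $\beta_1,\dots,\beta_k\ge0$,
$$\sum_j\beta_j\Big(1-\tau_j-\frac{\tau_j}{(L-1)^2}\Big)\le\sqrt\Delta\,\Big[\Big(\sum_j\beta_j^2\tau_j\Big)^{1/2}+\kappa\sum_j\beta_j\Big].$$

*Proof.* Write $u_{ji}$ for the $i$th entry of $u_j$, and let
$$g_i=\sum_j\beta_ju_{ji}\,\phi(V_j-u_{ji}s_i).$$
This does not depend on $Z_i$. By Lemma 2(c) and the Cauchy–Schwarz inequality,
$$-\mathbb E\langle s,g\rangle=-\sum_i\mathbb E[m_ig_i]\le\sqrt\Delta\,(\mathbb E|g|^2)^{1/2}.$$
The vector $g$ is within Euclidean distance $\kappa\sum_j\beta_j$ of $\sum_j\beta_j\phi(V_j)u_j$. Also $\mathbb E\phi(V_j)^2\le\tau_j$. So $(\mathbb E|g|^2)^{1/2}$ is at most the bracket in the statement.

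On the other hand,
$$-\langle s,g\rangle=\sum_j\beta_j\Big(-V_j\phi(V_j)+\sum_iu_{ji}s_i\big[\phi(V_j)-\phi(V_j-u_{ji}s_i)\big]\Big).$$
Each term of the inner sum is nonnegative, and the inner sum equals $1$ when $|V_j|\le L-1$. By Markov's inequality, $\mathbb P[|V_j|>L-1]\le\tau_j/(L-1)^2$. Taking expectations completes the proof. ∎

**Lemma B.3.** Fix $k$ and $\beta_1,\dots,\beta_k\ge0$. Along any sequence for which $\kappa\to0$, while $\Delta$ and the $\mathbb E\langle u_j,Z\rangle^2$ stay bounded,
$$\Delta+\sum_j\beta_j(\beta_j+2)\big(\mathbb E\langle u_j,Z\rangle^2-1\big)\ge2\sum_j\beta_j-o(1).$$

*Proof.* Take $L=\sqrt{8\ln(1/\kappa)}$, so that $\omega=\sqrt2\,\kappa$ and $L\kappa\to0$. Lemma B.1 gives $\tau_j\le\mathbb E\langle u_j,Z\rangle^2-1+o(1)$. Lemma B.2 and the inequality $2x\sqrt\Delta\le\Delta+x^2$ give
$$2\sum_j\beta_j(1-\tau_j)\le\Delta+\sum_j\beta_j^2\tau_j+o(1).$$
Combine the two bounds. ∎

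## Appendix C. PROOFS OF PROPOSITION 3 AND THEOREM 5

**Lemma C.1.** Fix $k$, numbers $\beta_1,\dots,\beta_k>0$, and $\eta>0$. Put $\sigma_j=1/(1+\beta_j)$. Let $u_1,\dots,u_k$ be orthonormal with $\max_j\|u_j\|_\infty\to0$. There is a grid $\mathcal K$ such that, for all large $n$, the noise (3) has mean zero and satisfies
$$\Delta\le\sum_j\beta_j^2\sigma_j+\eta,\qquad \mathbb E\langle u_j,Z\rangle^2\le1+\sigma_j+\eta,$$
and
$$\mathbb E\langle u,Z\rangle^2\le3\prod_j\sigma_j^{-1/2}\quad\text{for every unit vector }u.$$

*Proof.* Take $\mathcal K=\{y\in l^{-1}\mathbb Z^k:\|y\|_\infty\le l\}$ for an integer $l$, and write $h_y=\sum_j\beta_jy_ju_j$. The density (3) is even. It equals $\Lambda f_0/\mathbb E_0\Lambda$, where $f_0$ and $\mathbb E_0$ refer to $\mathrm{Lap}(1,n)$ and
$$\Lambda=\exp\Big(-\max_{y\in\mathcal K}\big[\|z+h_y\|-\|z\|-\tfrac12\textstyle\sum_j\beta_j(1+\beta_j)y_j^2\big]\Big).$$
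Since $0\in\mathcal K$, we have $\Lambda\le1$.

We use the local asymptotic normality of the Laplace family. Fix $y$, let $h=h_y$, and let $I_i$ indicate that $z_i$ lies strictly between $0$ and $-h_i$. Almost everywhere,
$$\|z+h\|-\|z\|=\langle h,s\rangle+2\sum_i(|h_i|-|z_i|)I_i .$$
Define also $J(h)=2\sum_iw(z_i)I_i$. Here $|h|$ is constant and $\|h\|_\infty\to0$. Direct integration under $f_0$ shows that $2\sum_i(|h_i|-|z_i|)I_i$ has mean $|h|^2/2+o(1)$ and that $J(h)$ has mean $|h|^2+o(1)$. Both have variance $O(\sum_i|h_i|^3)=o(1)$. So the bracket in $\Lambda$ equals
$$\sum_j\beta_j\big(y_jV_j-y_j^2/2\big)+o(1)\quad\text{in probability},\qquad V_j=\langle u_j,s\rangle .$$

Put $Y_j=\langle u_j,z-s\rangle$. Under $f_0$, the pairs $(s_i,z_i-s_i)$ are independent and centred, with identity covariance. By the Lindeberg theorem, $(V,Y)$ converges in law to a standard Gaussian vector $(V^\infty,Y^\infty)$ in $\mathbb R^{2k}$, and its fourth moments are bounded.

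The function $y\mapsto\sum_j\beta_j(y_jV_j^\infty-y_j^2/2)$ almost surely has a unique maximizer $y^*$ in $\mathcal K$, namely the grid point nearest to $V^\infty$. Let $\Psi_l$ be its maximum. Jointly with $(V,Y)$, the maximizer $\hat y$ in $\Lambda$ converges in law to $y^*$, and $\Lambda$ converges to $e^{-\Psi_l}$.

Almost everywhere, $\partial_i\ln f=-\operatorname{sign}(z_i+(h_{\hat y})_i)$. Hence $\sum_iw(z_i)d_i=J(h_{\hat y})$. Since $\mathcal K$ is finite, $J(h_{\hat y})-|h_{\hat y}|^2\to0$ in $L^2(f_0)$. Lemma 2(a) and uniform integrability now give $\mathbb E_0\Lambda\to\mathbb Ee^{-\Psi_l}$ and
$$\Delta\to\frac{\mathbb E\big[e^{-\Psi_l}\sum_j\beta_j^2(y_j^*)^2\big]}{\mathbb Ee^{-\Psi_l}},\qquad
\mathbb E\langle u_j,Z\rangle^2\to1+\frac{\mathbb E\big[e^{-\Psi_l}(V_j^\infty)^2\big]}{\mathbb Ee^{-\Psi_l}} .$$

As $l\to\infty$, we have $y^*\to V^\infty$ and $\Psi_l\to\frac12\sum_j\beta_j(V_j^\infty)^2$. Moreover, $|y_j^*|\le|V_j^\infty|+1$ and $\Psi_l\ge0$. By dominated convergence, the three limits tend to $\prod_j\sigma_j^{1/2}$, $\sum_j\beta_j^2\sigma_j$ and $1+\sigma_j$, respectively. Choose $l$ large. The last claim of the lemma follows from $f\le f_0/\mathbb E_0\Lambda$. ∎

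**Proof of Proposition 3.** Put $\beta_j^*=(2-v_j)/(v_j-1)$. For the lower bound, use Lemma 1 and pass to a subsequence along which the excess is bounded; if there is none, there is nothing to prove. Lemma B.3 gives
$$\Delta\ge\sum_j\big[2\beta_j^*(2-v_j)-(\beta_j^*)^2(v_j-1)\big]-o(1)=\sum_j\frac{(2-v_j)^2}{v_j-1}-o(1).$$
For the upper bound, apply Lemma C.1 with $\beta_j>\beta_j^*$. Then $1+\sigma_j<v_j$, so (2) holds for small $\eta$. Let $\eta\downarrow0$ and then $\beta_j\downarrow\beta_j^*$. ∎

**Proof of Theorem 5.** Fix $k$ with $\lambda_k>0$; if every $\lambda_j$ is zero, the claim follows from Lemmas 1 and 2(a) and Laplace noise. Let $u_1,\dots,u_k$ be leading orthonormal eigenvectors of $A_n$, with eigenvalues $\lambda_j^{(n)}$. Since $\lambda_j^{(n)}u_{ji}^2\le(A_n)_{ii}$, we have $\|u_j\|_\infty\to0$.

Put $\beta_j=\sqrt{1+\lambda_j}-1$. Then $\beta_j(\beta_j+2)=\lambda_j$, and the right side of (4) is $2n+\sum_j(\lambda_j+2\beta_j)+o(1)$.

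For the lower bound, it suffices by Lemma 1 to consider private noise with cost $2n+O(1)$. Then $\Delta$ and the $\mathbb E\langle u_j,Z\rangle^2$ are bounded. Discard the eigenvalues after the $k$th. By Lemma B.3, the cost is at least $2n+\sum_{j\le k}(\lambda_j+2\beta_j)-o(1)$.

For the upper bound, use Lemma C.1 and the identity $\beta_j^2\sigma_j+\lambda_j(1+\sigma_j)=\lambda_j+2\beta_j$. After letting $\eta\downarrow0$, the limit superior of the optimal cost minus $2n$ is at most
$$\sum_{j\le k}(\lambda_j+2\beta_j)+3\prod_{j\ge1}(1+\lambda_j)^{1/4}\sum_{j>k}\lambda_j .$$
The product is finite. Let $k$ increase to the number of positive $\lambda_j$, which may be infinite. ∎

## Appendix D. PROOF OF THEOREM 4

Part (i) is Proposition 3 with $k=1$. For the other parts, $\kappa=n^{-1/2}$ and $n$ is large. By Lemma 1, it suffices to prove the lower bounds for private noise.

**Part (iii).** Fix $L\ge2$ with $\omega^2\le(1-v)/2$. Lemma B.1 gives $\Delta\ge(1-v)\sqrt n/(4L)$.

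For the upper bound, we split the budget. Put $\delta=\sqrt{2/(vn)}$. Release $\theta$ with $\mathrm{Lap}(1/(1-\delta),n)$ noise, and release $\sum_i\theta_i$ with independent $\mathrm{Lap}(1/\delta,1)$ noise. The pair is $1$-differentially private. Use the second release to replace the component of the first along $u$. The resulting error is additive and centred. Its variance along $u$ is $v$, and its total variance is $2(n-1)/(1-\delta)^2+v=2n+O(\sqrt n)$.

**Part (ii), lower bound.** We may assume $\Delta\le n^{1/3}$. Take $L=2\sqrt{\ln n}$, so that $\omega^2=2/n$. Lemma B.1 with $v=1$ gives
$$\tau_1\le C(1+\Delta)\sqrt{\ln n/n}=o(1).$$
Lemma B.2 with $\beta_1=1$ then gives $1/2\le\sqrt\Delta(\sqrt{\tau_1}+\kappa)$. Squaring, we get $1\le C(1+\Delta)^2\sqrt{\ln n/n}$, as required.

**Part (ii), upper bound.** We first suppress most of the variance due to the signs. We then offset what is left by thinning a rare tail of the magnitudes. Put
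$$r=(n/\ln n)^{1/4},\qquad h=\sqrt{r/n},\qquad S=\langle u,z\rangle .$$
Below, $C,C_0,C_1,c_0$ are positive constants independent of $n$.

*Step 1: balancing the signs.* Under $P$, let the $z_i$ be independent with density $e^{-(|z|-h)_+}/(2+2h)$. Define
$$\alpha_i=\phi_1(z_i/h),\qquad M=\sum_i\alpha_i,\qquad dQ\propto e^{-h|M|}\,dP.$$
Let $K_\pm=\#\{i:\pm z_i\ge h\}$ and $K_0=n-K_+-K_-$. Let $M_0=\sum_{|z_i|<h}\alpha_i$ and $\Gamma_\pm=\sum_i(\pm z_i-h)_+$. Then
$$M=K_+-K_-+M_0,\qquad \sqrt n\,S=hM+\Gamma_+-\Gamma_- .$$
Under $Q$, given $\alpha$, the positive overshoots $|z_i|-h$ are independent standard exponentials. So $\Gamma_\pm$ are conditionally independent gamma variables with shapes $K_\pm$.

Under $P$, the $\alpha_i$ are independent, symmetric and bounded, with variance tending to $1$. Also $1\ll1/h\ll\sqrt n$. The Berry–Esseen theorem therefore gives $P[h|M|\le1]\asymp r^{-1/2}$ and $P[j\le h|M|<j+1]\le Cr^{-1/2}$ for all $j\ge0$. It follows that
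$$Q\le C\sqrt r\,P,\qquad Q[h|M|\ge j]\le Ce^{-j},\qquad \mathbb E_QM^2\le Cn/r. \tag{D.1}$$

Let $\mathcal G$ be the event, determined by $\alpha$, that
$$|M|\le n^{2/5},\qquad |M_0|\le n^{1/3},\qquad |K_0-\mathbb E_PK_0|\le n^{1/3}.$$
We have $hn^{2/5}=n^{1/40}(\ln n)^{-1/8}$. Under $P$, both $M_0$ and $K_0$ are sums of bounded independent terms, with total variance at most $nh\le n^{5/8}$. By (D.1) and Bernstein's inequality, $Q[\mathcal G^c]$ decays faster than every power of $n$.

On $\mathcal G$, we have $K_0\le2nh$ and $K_\pm=\ell+O(n^{2/5})$, where $\ell=n/(2+2h)$. Furthermore,
$$n\,\mathbb E_Q[S^2\mid\alpha]=((1+h)M-M_0)^2+K_++K_- .$$
Since $\mathbb E_QM_0^2\le n^{2/3}+o(1)\le n/r$, we obtain
$$\mathbb E_QS^2\le1+C_0/r. \tag{D.2}$$

*Step 2: thinning a tail.* Let $\psi$ be the standard normal density. Define $t>1$ by $t\psi(t)=C_1/r$, with $C_1$ chosen below. Then $t\asymp\sqrt{\ln n}$. Put
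$$g=\ell-t\sqrt\ell,\qquad \chi=\min\{1,(g+1-\Gamma_+)_+\},\qquad d\tilde Q\propto(1-\chi/2)\,dQ .$$

The log-density of $\tilde Q$ is Lipschitz. Its $i$th partial derivative is $\pm1$ for $|z_i|<h$ and equals $1$ for $z_i<-h$. For $z_i>h$ it lies in $[-1,0]$, and it equals $-1$ outside the event
$$\mathcal B=\{g<\Gamma_+<g+1\}.$$
So $\tilde Q$ is the law of a private noise.

By Stirling's formula, on $\mathcal G$ the conditional density of $(\Gamma_+-\ell)/\sqrt\ell$ under $Q$ is $(1+o(1))\psi$, uniformly on $[-\ln n,\ln n]$. Hence, on $\mathcal G$,
$$Q[\chi=1\mid\alpha]\ge\frac{c_0\psi(t)}{t},\qquad Q[\mathcal B\mid\alpha]\le\frac{C\psi(t)}{\sqrt n}, \tag{D.3}$$
where $c_0$ does not depend on $C_1$.

On $\mathcal G\cap\{\chi>0\}$,
$$\mathbb E_Q[S\mid\alpha,\Gamma_+]=\frac{hM+\Gamma_+-K_-}{\sqrt n}\le-\frac t2 .$$
On this event, therefore, $\mathbb E_Q[S^2-1\mid\alpha,\Gamma_+]\ge t^2/5$. Off $\mathcal G$, we use $\chi(S^2-1)\ge-1$. With (D.2) and (D.3), this gives
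$$\mathbb E_Q\big[(1-\chi/2)(S^2-1)\big]\le\frac{C_0}r-\frac{c_0C_1}{10\,r}+o(1/r).$$
The right side is negative if $C_1=20C_0/c_0$. Thus $\mathbb E_{\tilde Q}S^2\le1$.

*Step 3: the excess.* Apply Lemma 2(a) to $\tilde Q$, and note that $\tilde Q\le2Q$. The derivatives computed in Step 2 give
$$\Delta\le12h\,\mathbb E_QK_0+2\,\mathbb E_Q\Big[1_{\mathcal B}\sum_{z_i>h}w(z_i)\Big].$$
The first term is $O(nh^2)=O(r)$.

For the second term, condition on $\alpha$ and $\Gamma_+$. The $K_+$ overshoots are then uniform on a simplex, and their squares have total mean $2\Gamma_+^2/(K_++1)$. On $\mathcal B$ we have $\Gamma_+\le n$. So the inner sum has conditional mean $O(n)$ on $\mathcal B\cap\mathcal G$, and it is $O(n^2)$ everywhere on $\mathcal B$. By (D.3), the second term is at most
$$C\sqrt n\,\psi(t)+o(1)=O\Big(\frac{\sqrt n}{tr}\Big)=O(r).$$
Multiplying the noise by a fair sign makes it centred and completes the proof. ∎

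## Appendix E. PROOF OF PROPOSITION 6

The covariance of $X$ is $2HH^\top$. Since $HB=I$, the Cauchy–Schwarz inequality gives, for all $u$ and all $y\neq0$,
$$\operatorname{Var}\langle u,X\rangle\ge\frac{2\langle u,y\rangle^2}{|By|^2}. \tag{E.1}$$
Let $e_i$ be the coordinate vectors, and put $\delta_i=1-\|Be_i\|_\infty$. Then $|Be_i|^2\le1-\delta_i$. So $\operatorname{Var}X_i\ge2/(1-\delta_i)\ge2+2\delta_i$, and $\sum_i\delta_i\le\Delta/2$.

Call $i$ good if $\operatorname{Var}X_i\le5/2$. At most $2\Delta$ indices are not good, and every good index has $\delta_i\le1/5$.

Suppose that two good columns $i\ne j$ had their largest entries, in absolute value, in the same row. For a suitable sign we would have $\|B(e_i\pm e_j)\|\le2\max(\delta_i,\delta_j)\le2/5$. Then (E.1) would give $\operatorname{Var}X_i>5/2$, a contradiction.

The largest entries of the good columns therefore lie in distinct rows, and they form a matrix of Euclidean operator norm at most $1$. The remaining entries of $B$ have total absolute value at most $\sum_i\delta_i+2\Delta\le5\Delta/2$. Hence $|Bu|\le1+\frac52\|u\|_\infty\Delta$ for every unit vector $u$. Taking $y=u$ in (E.1) proves the inequality.

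The consequence for Theorem 4 follows by rearranging. In Theorem 5, a cost of $2n+O(1)$ forces $\Delta=O(1)$. The variance along the $j$th eigenvector is then at least $2-o(1)$ for each fixed $j$ with $\lambda_j>0$. Since $\Delta\ge0$, the cost is at least $2n+2\sum_j\lambda_j-o(1)$, and $B=I$ attains this value. ∎
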